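\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\HIST}{\textnormal{\texttt{HIST}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}
\allowdisplaybreaks

\begin{document}

\title{Hierarchical Independent Submodel Training:\\
A Short Convergence Proof via a Single Drift Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical independent submodel training (\HIST) lowers the cost of federated learning over cloud-edge-client networks by giving each cell a different part of the model. Fang, Han, and Brinton bounded its stationarity gap for smooth non-convex losses. However, their proof needs long estimates for two coupled drifts, one for each layer of the network. In this paper, we give a short, self-contained proof of their main theorem. The key idea is to measure all local models in one norm, in which splitting the model preserves distances and edge aggregation does not increase them. A whole global round is then one inexact gradient step, controlled by one drift. The theorem follows from two scalar inequalities, with no loss in any constant and under a weaker step size condition. As in the original proof, the masks are random and their sizes are arbitrary. For masks that are not required to be random, we show that the published bound holds with up to six cells and fails with seven or more.
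\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a shared model on data that remain with the clients. In large networks, hierarchical federated learning (HFL) \cite{liu} groups the clients into cells, whose edge servers average the local models several times between two contacts with the cloud. Each client must still store and transmit the full model. To reduce this cost, Fang, Han, and Brinton \cite{fang,fangicc} introduced \textit{hierarchical independent submodel training} (\HIST), in which the cells train disjoint parts of the model.

Their main result \cite[Theorem 1]{fang} bounds the average squared gradient norm in terms of the gradient noise, the data heterogeneity, and the submodel sizes. It is the basis of their method for choosing these sizes. Its proof follows the layers of the network. One drift measures the distance from the client models to the edge models, and another measures the distance from the edge models to a moving virtual global model. Each drift is bounded in terms of the other, and the resulting system is solved and inserted into a descent inequality.

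In this paper, we show that the layers need not be analyzed separately. The step size condition of \cite{fang} already makes an entire global round short compared with the inverse smoothness constant. We may therefore compare every local model with its own value at the start of the round. The error caused by masking is then estimated once, at that starting point, and only one drift remains.

\subsection{Main Contributions}
\begin{itemize}
\item We give a short proof of the main theorem of \cite{fang} (Theorem~\ref{thm:main} and Corollary~\ref{cor:fang}). A single expansion of the iterates yields both the drift bound and the descent inequality. The argument occupies Appendices~\ref{app:thm} and~\ref{app:lem} and invokes no earlier convergence result.
\item We obtain a somewhat stronger statement from the same argument. The four step size conditions of \cite{fang} are replaced by one that does not involve the number of cells, and the bound also covers the models that the cloud actually forms.
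\item We settle the role of random masks. The theorem in \cite{fang} is worded for arbitrary partitions, while its proof uses random partitions of arbitrary sizes. We prove it for such random partitions and any number of cells. Read literally, the statement is false for every $N\geq 7$, where $N$ is the number of cells, and we prove it for all remaining $N$ (Proposition~\ref{prop:arbitrary}).
\end{itemize}

\subsection{Related Works}

\textbf{Hierarchical federated learning:}
The authors of \cite{wanghsgd} analyzed hierarchical stochastic gradient descent (SGD) through separate within-group and between-group divergences, and the proof in \cite{fang} has a similar two-level form. Later works treated partial participation \cite{jiang} and other topologies \cite{zhou}. The analyses in \cite{wanghsgd,jiang,zhou} concern training of the full model. We are not aware of an analysis of \HIST{} other than \cite{fang} and its conference version \cite{fangicc}.

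\textbf{Independent submodel training:}
Training on disjoint submodels goes back to \cite{yuan}. The authors of \cite{shulgin} showed on quadratic problems that it can have an irreducible bias. The works \cite{mast,deng} interpret submodel training with a single server as optimization of a masked objective. In particular, \cite{deng} separates the optimization error from the masking error, and converts back to the original objective using a uniform bound on the gradients. We make a similar separation, without that bound.

\textbf{Analysis of local updates:}
Viewing a round of local updates as one inexact gradient step, with drift measured from its starting point, is a known technique \cite{scaffold}. The closest argument to ours is that of Wang and Ji \cite{wangji}, who apply smoothness across several averaging rounds at once. Their drift error splits into within-round and across-round terms as ours does. They work without masks and control two drifts through nested recurrences. We also borrow three standard devices: stacking the local models so that averaging is a linear map \cite{coop}, the descent calculation for biased gradients \cite{biased}, and evaluation at a random iteration \cite{ghadimi}. Our contribution is to combine these with a norm adapted to the disjoint masks, so that one drift suffices and no recurrence has to be solved.

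\section{Hierarchical Independent Submodel Training}\label{sec:algo}

In this section, we recall the setting and the algorithm of \cite{fang}, keeping its notation.

\subsection{System Model and Formulation}
There are $N$ cells, and cell $j$ consists of a set $\mathcal C_j$ of $n_j$ clients. Client $i$ has a data distribution $\mathcal D_i$. For a model $\bm x\in\mathbb R^d$ and a sample loss $l$, the client, cell, and global losses are
\begin{equation*}
F_i(\bm x)=\E_{\xi\sim\mathcal D_i}[l(\bm x,\xi)],\qquad
f_j=\frac1{n_j}\sum_{i\in\mathcal C_j}F_i,\qquad
f=\frac1N\sum_{j=1}^N f_j .
\end{equation*}
The goal is to minimize $f$. We write $\tilde N=\sum_{j=1}^N 1/n_j$.

\subsection{Preliminaries of Model Partitioning}
At the start of global round $t$, the cloud chooses masks $\bm p_1^t,\dots,\bm p_N^t\in\{0,1\}^d$ that partition the coordinates:
\begin{equation}\label{eq:partition}
\bm p_j^t\odot\bm p_{j'}^t=\bm 0\quad(j\neq j'),\qquad \sum_{j=1}^N\bm p_j^t=\bm 1,
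\end{equation}
where $\odot$ is the entrywise product. Let $d_j^t=\|\bm p_j^t\|_1$ and $d^t_{\max}=\max_j d_j^t$. We call the masks \emph{randomly generated} if the sizes $d_j^t$ are prescribed, in any way, and every coordinate $c$ satisfies
\begin{equation}\label{eq:random}
\Pr\big[(\bm p_j^t)_c=1 \,\big|\, \text{rounds }0,\dots,t-1\big]=d_j^t/d,\qquad\forall j,t.
\end{equation}
A uniformly random partition with the given sizes is an example. No independence between coordinates is required. The probability $d_j^t/d$ is the one used in the proof of \cite[Proposition 1]{fang}, on which the main theorem there rests.

\subsection{Algorithm Description}
Starting from a fixed $\bar{\bm x}^0$, \HIST{} runs global rounds $t=0,\dots,T-1$. In round $t$, cell $j$ receives $\bar{\bm x}_j^{t,0}=\bm p_j^t\odot\bar{\bm x}^t$ and performs edge rounds $e=0,\dots,E-1$. All clients participate, as in \cite[Theorem 1]{fang}.

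\textbf{Clients:} Client $i\in\mathcal C_j$ sets $\bm x_{i,0}^{t,e}=\bar{\bm x}_j^{t,e}$ and computes
\begin{equation*}
\bm x_{i,h+1}^{t,e}=\bm x_{i,h}^{t,e}-\gamma\,\bm p_j^t\odot\nabla l(\bm x_{i,h}^{t,e},\xi_{i,h}^{t,e}),\qquad h=0,\dots,H-1.
\end{equation*}
Here $\gamma>0$ is the step size. The samples $\xi_{i,h}^{t,e}\sim\mathcal D_i$ are drawn independently of one another and of the past.

\textbf{Edge Servers:} Server $j$ forms the average $\bar{\bm x}_j^{t,e+1}=\frac1{n_j}\sum_{i\in\mathcal C_j}\bm x_{i,H}^{t,e}$.

\textbf{Cloud Server:} After $E$ edge rounds, the cloud assembles $\bar{\bm x}^{t+1}=\sum_{j=1}^N\bar{\bm x}_j^{t,E}$.

\section{Convergence Analysis of \HIST}\label{sec:theory}

This section states the results and compares our proof with the original one.

\subsection{Assumptions}
We use the six assumptions of \cite{fang}. Each holds for all $\bm x,\bm y\in\mathbb R^d$, all clients $i$, and all cells $j$.

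\begin{assumption}\label{as:lower}
The global loss is bounded below: $f(\bm x)\geq f_*$.
\end{assumption}
\begin{assumption}\label{as:smooth}
The client losses are $L$-smooth: $\|\nabla F_i(\bm x)-\nabla F_i(\bm y)\|\leq L\|\bm x-\bm y\|$.
\end{assumption}
\begin{assumption}\label{as:unbiased}
Sample gradients are unbiased: $\E_{\xi\sim\mathcal D_i}[\nabla l(\bm x,\xi)]=\nabla F_i(\bm x)$.
\end{assumption}
\begin{assumption}\label{as:variance}
Their variance is bounded: $\E_{\xi\sim\mathcal D_i}\|\nabla l(\bm x,\xi)-\nabla F_i(\bm x)\|^2\leq\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:cells}
Across cells, $\frac1N\sum_{j=1}^N\|\nabla f_j(\bm x)-\nabla f(\bm x)\|^2\leq\delta_1^2$.
\end{assumption}
\begin{assumption}\label{as:clients}
Within cells, $\frac1{n_j}\sum_{i\in\mathcal C_j}\|\nabla F_i(\bm x)-\nabla f_j(\bm x)\|^2\leq\delta_2^2$.
\end{assumption}

Being averages of $L$-smooth functions, $f_j$ and $f$ are $L$-smooth. In particular, $f(\bm y)\leq f(\bm x)+\langle\nabla f(\bm x),\bm y-\bm x\rangle+\frac L2\|\bm y-\bm x\|^2$.

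\subsection{Full Client Participation}
As in \cite{fang}, stationarity is measured at the virtual global models $\hat{\bm x}^{t,e}=\sum_{j=1}^N\bar{\bm x}_j^{t,e}$.

\subsubsection{Analytical Results}
Our argument gives the following bound.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lower}--\ref{as:clients} hold, let the masks be randomly generated, and let $\gamma\leq 1/(20EHL)$. Then, for every $e\in\{0,\dots,E\}$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\hat{\bm x}^{t,e})\|^2
\leq{}&4\frac{f(\bar{\bm x}^0)-f_*}{\gamma TEH}+5\gamma\tilde NL\sigma^2+20\gamma^2L^2NH(\sigma^2+H\delta_2^2)\nonumber\\
&+4\frac Nd\frac1T\sum_{t=0}^{T-1}d^t_{\max}\delta_1^2+4(N-1)L^2\frac1T\sum_{t=0}^{T-1}\E\|\bar{\bm x}^t\|^2.\label{eq:main}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

The main theorem of \cite{fang} is an immediate consequence.

\begin{corollary}[Theorem 1 of \cite{fang}]\label{cor:fang}
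Let Assumptions \ref{as:lower}--\ref{as:clients} hold, let $N\geq2$, let the masks be randomly generated, and let
\begin{equation}\label{eq:step}
\gamma\leq\min\left\{\frac1{45\sqrt NEHL},\ \frac{\tilde N}{NHL},\ \frac1{NH^2L},\ \frac1{N(N+1)E^2H^2L}\right\}.
\end{equation}
Then
\begin{align}
\frac1{TE}\sum_{t=0}^{T-1}\sum_{e=0}^{E-1}\E\|\nabla f(\hat{\bm x}^{t,e})\|^2
\leq{}&4\frac{f(\bar{\bm x}^0)-f_*}{\gamma TEH}+100\gamma\tilde NL\sigma^2+1356\gamma L\delta_1^2+60\gamma L\delta_2^2\nonumber\\
&+6\frac Nd\frac1T\sum_{t=0}^{T-1}d^t_{\max}\delta_1^2+48(N-1)L^2\frac1T\sum_{t=0}^{T-1}\E\|\bar{\bm x}^t\|^2.\label{eq:fang}
\end{align}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} applies by the first condition in \eqref{eq:step}. The second and third give $\gamma^2L^2NH(\sigma^2+H\delta_2^2)\leq\gamma\tilde NL\sigma^2+\gamma L\delta_2^2$. Averaging \eqref{eq:main} over $e$ yields \eqref{eq:fang} with the constants $(4,25,0,20,4,4)$ in place of $(4,100,1356,60,6,48)$.
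\end{proof}

\begin{remark}
We have corrected two misprints in \cite{fang}. The left side of its Lipschitz condition carries a square, although its proofs use the usual form given in Assumption~\ref{as:smooth}. Also, the sum on the left of its theorem runs to $t=T$, although the last round of the algorithm is $T-1$.
\end{remark}

\subsubsection{Implications of Theorem~\ref{thm:main} and Corollary~\ref{cor:fang}}
We comment on three aspects of these results.

\emph{The step size:} The condition in Theorem~\ref{thm:main} does not involve $N$. The second and third conditions in \eqref{eq:step} serve only to rewrite terms of order $\gamma^2$ as terms of order $\gamma$, and the fourth is not needed.

\emph{The actual global models:} Since $\hat{\bm x}^{t,0}=\bar{\bm x}^t$, the case $e=0$ of Theorem~\ref{thm:main} is a guarantee for the models held by the cloud.

\emph{The role of random masks:} The statement in \cite{fang} asks only that the masks satisfy \eqref{eq:partition}. Property \eqref{eq:random} enters in its proof. The next result, which is not used for Theorem~\ref{thm:main}, determines exactly when this property can be omitted.

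\begin{proposition}\label{prop:arbitrary}
Suppose that the masks are only required to satisfy \eqref{eq:partition}, and may depend on the earlier rounds in any way. Then Corollary~\ref{cor:fang} remains true for $2\leq N\leq6$ and is false for every $N\geq7$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\subsection{Comparison with Convergence Analysis of Existing Works}
The proof of \cite[Theorem 1]{fang} uses a descent lemma, two drift lemmas, and three auxiliary propositions. Much of its length comes from the distances $\|\hat{\bm x}^{t,e}-\bar{\bm x}_j^{t,e}\|$. Each of them compares a full model with a submodel while both are moving, so it mixes masking error with drift. Bounding them takes a chain of nested decompositions, which leads back to the client drift.

In our proof, the reference point is fixed during a round and each submodel is compared only with its own initial value. An edge aggregation cannot increase this distance, so it needs no lemma of its own. The two drift lemmas and the system that couples them are replaced by one application of the triangle inequality to the identity \eqref{eq:expand} below. The descent inequality comes from the same identity.

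Fixing the reference point also avoids a dependence problem. In \cite{fang}, the average over the masks is applied to $\nabla f_j(\hat{\bm x}^{t,e})-\nabla f(\hat{\bm x}^{t,e})$. For $e\geq1$, this vector depends on the same masks, so that step needs further justification. We use \eqref{eq:random} only at $\bar{\bm x}^t$, which is determined before the masks are drawn.

\section{Conclusion and Future Work}
We proved the main convergence theorem for \HIST{} by treating each global round as one inexact gradient step with a single drift. We also determined for which numbers of cells the published bound needs random masks. We did not treat the variants in \cite{fang} with partial participation or over-the-air aggregation. Like the original bound, ours contains the norms of the global models, and finding natural conditions that control them is a direction for future work.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

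Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run, so that expectations include the average over rounds. We study round $\tau$ and write $\bm x=\bar{\bm x}^\tau$, $\bm p_j=\bm p_j^\tau$, $K=EH$, and $\theta=\gamma KL$.

An \emph{array} $\bm U=(\bm u_i)$ assigns to each client $i\in\mathcal C_j$ a vector supported on the mask $\bm p_j$. Set
\begin{equation*}
\|\bm U\|^2=\sum_{j=1}^N\frac1{n_j}\sum_{i\in\mathcal C_j}\|\bm u_i\|^2,\qquad
\rms{\bm U}=\big(\E\|\bm U\|^2\big)^{1/2}.
\end{equation*}
We identify a vector $\bm z\in\mathbb R^d$ with the array that gives $\bm p_j\odot\bm z$ to every client of cell $j$. By \eqref{eq:partition}, this identification preserves the norm. Define the aggregation map and the masked gradient map by
\begin{equation*}
A\bm U=\sum_{j=1}^N\frac1{n_j}\sum_{i\in\mathcal C_j}\bm u_i\in\mathbb R^d,\qquad
G(\bm U)_i=\bm p_j\odot\nabla F_i(\bm u_i)\quad(i\in\mathcal C_j).
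\end{equation*}
From \eqref{eq:partition}, Jensen's inequality, and Assumption~\ref{as:smooth}, we get
\begin{equation}\label{eq:facts}
A\bm z=\bm z\quad(\bm z\in\mathbb R^d),\qquad
\|A\bm U\|\leq\|\bm U\|,\qquad
\|G(\bm U)-G(\bm U')\|\leq L\|\bm U-\bm U'\|.
\end{equation}

For $k=eH+h<K$ with $0\leq h<H$, let $\bm X_k=(\bm x_{i,h}^{\tau,e})_i$ be the array of local models, and let $\bm X_K=\bar{\bm x}^{\tau+1}$. Under our identification, $\bm X_0=\bm x$ and $\bm X_{eH}=\hat{\bm x}^{\tau,e}$. The proof concerns three numbers, namely the gradient size, the masking bias, and the drift:
\begin{equation*}
a=\rms{\nabla f(\bm x)},\qquad
b=\rms{AG(\bm x)-\nabla f(\bm x)},\qquad
r=L\max_{0\leq k\leq K}\rms{\bm X_k-\bm x}.
\end{equation*}
They are finite, since by Assumptions \ref{as:smooth} and \ref{as:variance} every update preserves finiteness of second moments. Define the constants $\Delta,s\geq0$ by
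\begin{equation*}
\Delta=2\frac{f(\bar{\bm x}^0)-f_*}{\gamma TK}+2\gamma\tilde NL\sigma^2,\qquad
s^2=\gamma^2L^2\big(NH^2\delta_2^2+K\tilde N\sigma^2+NH\sigma^2\big).
\end{equation*}
We use two lemmas, which are proved in Appendix~\ref{app:lem} under Assumptions \ref{as:lower}--\ref{as:clients}.

\begin{lemma}\label{lem:round}
For any masks satisfying \eqref{eq:partition} and any $\theta\leq1/2$,
\begin{equation*}
r\leq\theta(a+b+r)+s\qquad\text{and}\qquad a^2\leq\Delta+(b+r)^2.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:bias}
For any masks satisfying \eqref{eq:partition}, we have $b\leq\sqrt B+\sqrt M$, where
\begin{equation*}
B=\E\sum_{j=1}^N\|\bm p_j\odot(\nabla f_j(\bm x)-\nabla f(\bm x))\|^2,\qquad M=(N-1)L^2\,\E\|\bm x\|^2.
\end{equation*}
If the masks are randomly generated, then $B\leq\frac Nd\,\E[d^\tau_{\max}]\,\delta_1^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
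Put $q=\sqrt{\Delta+b^2}$, so that $b\leq q$. The second inequality of Lemma~\ref{lem:round} gives $a\leq q+r$, and the first then gives $r\leq2\theta(q+r)+s$. Since $\hat{\bm x}^{\tau,e}=\bm X_{eH}$ and $f$ is $L$-smooth, for $\theta<1/2$ we obtain
\begin{equation}\label{eq:master}
\rms{\nabla f(\hat{\bm x}^{\tau,e})}\leq a+r\leq q+2r\leq\frac{(1+2\theta)q+2s}{1-2\theta}.
\end{equation}
For $\theta\leq1/20$, the right side is at most $(11q+20s)/9$. By the Cauchy--Schwarz inequality, its square is at most $2q^2+20s^2$, because $11^2/2+20^2/20<9^2$. Lemma~\ref{lem:bias} gives $b^2\leq2B+2M$, and hence
\begin{equation*}
\E\|\nabla f(\hat{\bm x}^{\tau,e})\|^2\leq2\Delta+20s^2+4B+4M.
\end{equation*}
Inserting the bound on $B$ and using $20\gamma^2L^2K\leq\gamma L$ yields \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemmas}\label{app:lem}

\subsubsection{Proof of Lemma~\ref{lem:round}}
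Write the array of masked sample gradients at step $m$ as $G(\bm X_m)+\bm Z_m=\bm V_m+\bm Y+\bm Z_m$, where $\bm Z_m$ is the sampling noise and
\begin{equation*}
\bm V_m=AG(\bm x)+\big(G(\bm X_m)-G(\bm x)\big),\qquad \bm Y=G(\bm x)-AG(\bm x).
\end{equation*}
By \eqref{eq:facts}, we have $\rms{\bm V_m-\nabla f(\bm x)}\leq b+r$ and $A\bm Y=\bm 0$. The entry of $\bm Y$ at client $i\in\mathcal C_j$ is $\bm p_j\odot(\nabla F_i-\nabla f_j)(\bm p_j\odot\bm x)$, so $\|\bm Y\|^2\leq N\delta_2^2$ by Assumption~\ref{as:clients}. Given $\tau$ and the history before step $m$, the entries of $\bm Z_m$ are independent, with mean zero and variance at most $\sigma^2$. Hence $\rms{\bm Z_m}^2\leq N\sigma^2$ and $\rms{A\bm Z_m}^2\leq\tilde N\sigma^2$.

Fix $k=eH+h\leq K$ with $0\leq h<H$. Each edge round starts at a vector of $\mathbb R^d$, which $A$ fixes, and ends with an application of $A$. Thus the gradients of the first $eH$ steps enter $\bm X_k$ through $A$, and those of the last $h$ steps enter unchanged. With $A_m=A$ for $m<eH$ and $A_m=I$ otherwise, this reads
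\begin{equation}\label{eq:expand}
\bm X_k=\bm x-\gamma\sum_{m<k}A_m\bm V_m-\gamma\bm W_k,\qquad
\bm W_k=h\bm Y+\sum_{m<k}A_m\bm Z_m .
\end{equation}
The map $A_m$ fixes $\nabla f(\bm x)$ and does not increase norms. Moreover, the summands of $\bm W_k$ are orthogonal in mean square, since each $A_m\bm Z_m$ has mean zero given a history that determines the preceding summands. Therefore
\begin{equation}\label{eq:parts}
\rms{A_m\bm V_m-\nabla f(\bm x)}\leq b+r,\qquad
\rms{\bm W_k}^2\leq h^2N\delta_2^2+eH\tilde N\sigma^2+hN\sigma^2 .
\end{equation}

\emph{Drift.} By \eqref{eq:parts}, we have $\rms{A_m\bm V_m}\leq a+b+r$ and $\gamma L\rms{\bm W_k}\leq s$. The triangle inequality in \eqref{eq:expand} gives $L\rms{\bm X_k-\bm x}\leq\theta(a+b+r)+s$. Maximizing over $k$ proves the first claim.

\emph{Descent.} For $k=K$ we have $h=0$, and \eqref{eq:expand} becomes $\bar{\bm x}^{\tau+1}=\bm x-\gamma K\bm v-\gamma\bm W_K$ with $\bm v=\frac1K\sum_{m<K}A\bm V_m$. The vector $\bm W_K$ has mean zero given $\bm x$. By \eqref{eq:parts}, $\rms{\bm v-\nabla f(\bm x)}\leq b+r$ and $\rms{\bm W_K}^2\leq K\tilde N\sigma^2$. Smoothness of $f$ and $\theta\leq1/2$ now give
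\begin{align*}
\E[f(\bar{\bm x}^{\tau+1})-f(\bm x)]
&\leq-\gamma K\,\E\langle\nabla f(\bm x),\bm v\rangle+L\gamma^2K^2\rms{\bm v}^2+L\gamma^2\rms{\bm W_K}^2\\
&\leq\frac{\gamma K}2\Big(\rms{\bm v-\nabla f(\bm x)}^2-a^2\Big)+L\gamma^2K\tilde N\sigma^2\\
&\leq\frac{\gamma K}2\Big((b+r)^2-a^2+2\gamma\tilde NL\sigma^2\Big).
\end{align*}
As $\tau$ is uniform, the left side telescopes to $(\E f(\bar{\bm x}^T)-f(\bar{\bm x}^0))/T\geq(f_*-f(\bar{\bm x}^0))/T$. Rearranging proves the second claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:bias}}
Since $AG(\bm x)=\sum_j\bm p_j\odot\nabla f_j(\bm p_j\odot\bm x)$, we have
\begin{equation*}
AG(\bm x)-\nabla f(\bm x)=\sum_{j=1}^N\bm p_j\odot\big(\nabla f_j(\bm x)-\nabla f(\bm x)\big)+\sum_{j=1}^N\bm p_j\odot\big(\nabla f_j(\bm p_j\odot\bm x)-\nabla f_j(\bm x)\big).
\end{equation*}
The terms of each sum have disjoint supports. The first sum thus has mean square $B$. The second has squared norm at most $L^2\sum_j\|\bm p_j\odot\bm x-\bm x\|^2=(N-1)L^2\|\bm x\|^2$, since every coordinate is absent from exactly $N-1$ masks. The triangle inequality gives the bound on $b$. Finally, $\bm x$ is determined before the masks of round $\tau$ are drawn. For randomly generated masks, \eqref{eq:random} and Assumption~\ref{as:cells} therefore give $B=\E\sum_j(d_j^\tau/d)\|\nabla f_j(\bm x)-\nabla f(\bm x)\|^2\leq\frac Nd\,\E[d^\tau_{\max}]\,\delta_1^2$. \qed

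\subsection{Proof of Proposition~\ref{prop:arbitrary}}\label{app:prop}

\subsubsection{The Case $2\leq N\leq6$}
Real numbers $y_1,\dots,y_N$ with sum zero satisfy $y_j^2\leq(N-1)\sum_{j'\neq j}y_{j'}^2$, that is, $y_j^2\leq\frac{N-1}N\sum_{j'}y_{j'}^2$. Applying this to each coordinate of the vectors $\nabla f_j(\bm x)-\nabla f(\bm x)$ shows that $B\leq(N-1)\delta_1^2$ for any masks.

Inequality \eqref{eq:master} did not use \eqref{eq:random}. By the Cauchy--Schwarz inequality, it implies, for $\mu>0$,
\begin{equation*}
\E\|\nabla f(\hat{\bm x}^{\tau,e})\|^2\leq\mu(\Delta+b^2)+60s^2
\qquad\text{whenever}\qquad
\frac{(1+2\theta)^2}\mu+\frac1{15}\leq(1-2\theta)^2 .
\end{equation*}
Condition \eqref{eq:step} gives $\theta\leq1/(45\sqrt N)$. We choose $\mu$ as follows, and in each case apply the Cauchy--Schwarz inequality to $b\leq\sqrt B+\sqrt M$.
\begin{itemize}
\item If $2\leq N\leq4$, then $\theta\leq1/50$, and $\mu=3/2$ is admissible because $0.722+0.067<0.96^2$. Since $1/\mu=1/2+1/6$, we get $\mu b^2\leq2B+6M$.
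\item If $N\in\{5,6\}$, then $\theta\leq1/100$, and $\mu=48/41$ is admissible because $0.889+0.067<0.98^2$. Since $1/\mu=5/6+1/48$, we get $\mu b^2\leq\frac65B+48M$.
\end{itemize}
In both cases, $\E\|\nabla f(\hat{\bm x}^{\tau,e})\|^2\leq2\Delta+60s^2+6\delta_1^2+48M$. Now \eqref{eq:step} gives $s^2\leq(1+\theta)\gamma\tilde NL\sigma^2+\gamma L\delta_2^2$, and \eqref{eq:partition} gives $Nd^t_{\max}/d\geq1$. Averaging over $e$ proves \eqref{eq:fang}.

\subsubsection{The Case $N\geq7$}
Take $d=N$, one client per cell, and exact gradients, so that $\sigma=\delta_2=0$. In every round, let $\bm p_j$ be the $j$-th standard basis vector. Put $\varepsilon=1/(4N^2)$ and
\begin{equation*}
f_j(\bm y)=\frac1{2N}\big(\langle\bm 1,\bm y\rangle+N-\varepsilon\big)^2-\langle\bm p_j,\bm y\rangle,\qquad \bar{\bm x}^0=\varepsilon\bm 1 .
\end{equation*}
The average $f$ is a quadratic in $\langle\bm 1,\bm y\rangle$ with positive leading coefficient, so it is bounded below. The other assumptions hold with $L=1$ and $\delta_1^2=\|\bm 1/N-\bm p_j\|^2=(N-1)/N$.

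Cell $j$ starts at $\varepsilon\bm p_j$, where its gradient is $\bm 1-\bm p_j$ and its masked gradient is zero. No model ever moves, so $\hat{\bm x}^{t,e}=\varepsilon\bm 1$ for all $t$ and $e$. Since $\nabla f(\varepsilon\bm 1)=\frac{N-1}N(1+\varepsilon)\bm 1$, the left side of \eqref{eq:fang} equals
\begin{equation*}
(N-1)(1+\varepsilon)^2\delta_1^2>(6+12\varepsilon)\delta_1^2 .
\end{equation*}
Fix $E$ and $H$, take $\gamma=T^{-1/2}$, and let $T\to\infty$. Condition \eqref{eq:step} eventually holds, while the right side of \eqref{eq:fang} tends to $6\delta_1^2+48(N-1)N\varepsilon^2=(6+12\varepsilon)\delta_1^2$. Hence \eqref{eq:fang} fails for all large $T$. \qed

\end{document}
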